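\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eop}{\begin{flushright}$\blacksquare$\end{flushright}}

\title{Exact consistency range and minimax rates of regularization networks under summable covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization networks estimate a predictor by penalized least squares in a reproducing kernel Hilbert space (RKHS). In system identification their data are dependent, often unbounded, and need not be mixing. Pillonetto proved that summability of certain covariances suffices for consistency, provided that the optimal predictor lies in the RKHS and that the regularization parameter $\gamma_N$ decays as $N^{-\alpha}$ with $0<\alpha<1/2$. We determine exactly what this covariance condition guarantees. Under the same assumptions, consistency holds for every model if and only if $\gamma_N\to0$ and $\liminf N^{2/3}\gamma_N>0$. The optimal predictor may also be any element of the mean square closure of the RKHS, and the exponent then becomes $1/3$. We find the exact exponent for all intermediate degrees of regularity and all polynomial degrees of eigenvalue summability. We also obtain the minimax rates over all estimators and show that regularization networks attain them. In the original setting the minimax rate is $N^{-2/9}$, between the earlier guarantee $N^{-1/6}$ and the rate $N^{-1/4}$ for independent data. The minimax lower bounds hold already without noise.
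\end{abstract}

\section{Introduction}

Many identification problems amount to recovering a map from $N$ pairs $(x_i,y_i)$, where $x_i$ is a portion of the past of a system and $y_i$ is the output that follows. A standard tool is the regularization network (RN), or kernel ridge regression \cite{PG},
\begin{equation}\label{RN}
\hat g_N=\arg\min_{f\in\Hs}\ \frac1N\sum_{i=1}^N\big(y_i-f(x_i)\big)^2+\gamma\|f\|_\Hs^2 .
\end{equation}
Here $\Hs$ is a reproducing kernel Hilbert space (RKHS) \cite{Ar}, whose kernel can encode properties such as stability \cite{PD}, and $\gamma=\gamma_N>0$. Two basic questions are how fast $\gamma_N$ may vanish and how fast $\hat g_N$ can approach the optimal predictor $f_\rho$. For independent data, integral operator methods give detailed answers \cite{SZ,CDV}.

For dependent data, one line of work assumes only laws of large numbers. It shows that some sequence $\gamma_N$ gives consistency, but that sequence depends on the unknown process \cite{SHS,MTS}. No regression procedure is consistent for all ergodic processes \cite{No}. A second line obtains explicit rates from quantitative mixing assumptions \cite{SC,SW,CS,BZ,SL,ZT} or from uniform ergodicity of a Markov chain \cite{KVR}. These assumptions can fail when $x_i$ contains the entire past of the input.

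Pillonetto \cite{P16} (see also \cite{P18}) proposed a condition adapted to dynamic systems, namely summability of one sequence of covariances for each $f\in\Hs$. He proved that (\ref{RN}) is then consistent if $f_\rho\in\Hs$ and $\gamma_N\propto N^{-\alpha}$ with $0<\alpha<1/2$. His error bound has order $\sqrt\gamma+1/(\gamma\sqrt N)$, which is $N^{-1/6}$ at best. The same range of $\alpha$ appears in later work on uniform convergence under nonstationary sampling \cite{GBP}. To our knowledge, neither the true range of $\gamma_N$ nor the best possible rate was known under the condition of \cite{P16}.

This paper determines both. The results are the following:
\begin{itemize}
\item under the assumptions of \cite{P16}, consistency is guaranteed exactly for $0<\alpha\le2/3$. The criterion covers arbitrary deterministic sequences $\gamma_N$;
\item the requirement $f_\rho\in\Hs$ is removed. We give the exact range for every degree of regularity, down to membership in the mean square closure of $\Hs$, without which consistency is impossible;
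\item the minimax rates are computed, and the RN attains them. They are polynomially slower than those for independent data when $f_\rho\in\Hs$. Thus no estimator can carry the fast rates known under mixing over to this setting;
\item for open-loop experiments with $f_\rho\in\Hs$, consistency holds for all $0<\alpha\le1$, and ergodicity can replace the covariance condition.
\end{itemize}

The covariance condition controls the empirical covariance operator in each fixed direction, but supplies no $N^{-1/2}$ bound in operator norm. We quantify how far this operator can fall below its mean in a direction that depends on the sample, and we construct inputs for which this happens. Several ingredients are borrowed. The operator form of the error follows \cite{SZ}. That least squares needs only a one-sided covariance bound is a theme of \cite{Me,Ol,ZT}. Slowly switching Markov chains are used for regression lower bounds in \cite{Na}. Bayes risk arguments and the superposition of infinitely many scales are classical \cite{GKKW}.

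Section \ref{S2} describes the setting. Section \ref{S3} contains a finite-sample bound and the exact consistency range, and Section \ref{S4} the minimax rates. After the Conclusions, the Appendix gives all the proofs.

\section{Brief overview of the setting}\label{S2}

The process $\{x_i,y_i\}$ is stationary, with $\E y_i^2<\infty$, where $\E$ denotes expectation. The law of $x_i$ on the input space $\mathcal X$ is $\mu_x$, and
\[
f_\rho(x)=\E[y_i\mid x_i=x],\qquad e_i=y_i-f_\rho(x_i),\qquad \|f\|_x^2=\int f^2d\mu_x .
\]
The RKHS $\Hs$ is separable. Its kernel $\K$ is measurable, has sections $\K_x=\K(\cdot,x)$, and satisfies $\E\K(x_i,x_i)<\infty$. A kernel together with such a process is called a \emph{model}. All inner products are those of $\Hs$.

Define the operators
\[
Lf=\E f(x_i)\K_{x_i},\qquad L_Nf=\frac1N\sum_{i=1}^Nf(x_i)\K_{x_i}
\]
on $\Hs$. Then $L$ is positive with finite trace, and $\|f\|_x^2=\langle f,Lf\rangle$. Let $\zeta_1\ge\zeta_2\ge\dots$ be its positive eigenvalues and $\varphi_j$ the corresponding orthonormal eigenvectors. The functions $\rho_j=\varphi_j/\sqrt{\zeta_j}$ form an orthonormal basis of the closure $\overline\Hs$ of $\Hs$ in $\mathcal L_2^{\mu_x}$. If $L$ has finite rank, sums over $j$ are finite and the remaining $\zeta_j$ are set to zero.

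For $f\in\Hs$, the random element $V_i(f)=(f(x_i)+e_i)\K_{x_i}$ has mean $Lf$. Put
\begin{equation}\label{Gamma}
c_k(f)=\E\big\langle V_1(f)-Lf,\,V_{1+k}(f)-Lf\big\rangle,\qquad
\Gamma=\sup_{\|f\|_\Hs\le1}\ \sum_{k=0}^\infty|c_k(f)| ,
\end{equation}
with $\Gamma=\infty$ if some $V_1(f)$ is not square integrable. Expanding in the $\varphi_j$ shows that these are the coefficients $c_k$ of \cite[Section 5.2]{P16}. The condition imposed there is that $\sum_k|c_k(f)|$ be bounded on every ball of $\Hs$. It is equivalent to $\Gamma<\infty$, because $t\mapsto c_k(tf)$ is a polynomial of degree at most two, determined by its values at $0$ and $\pm1$.

\begin{definition}[Model classes]
Let $0\le r\le1/2$ and $0<s\le1$. A model belongs to $\M(r,s)$ if $f_\rho=\sum_j\beta_j\rho_j$ in $\mathcal L_2^{\mu_x}$ and
\[
\Gamma<\infty,\qquad \Lambda:=\sum_j\zeta_j^s<\infty,\qquad R^2:=\sum_j\beta_j^2\zeta_j^{-2r}<\infty .
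\]
It belongs to $\M_1(r,s)$ if, in addition, $\Gamma,\Lambda,R\le1$.
\end{definition}

The value $s=1$ imposes no restriction. The value $r=1/2$ means that $f_\rho$ has a version in $\Hs$, while $r=0$ means only that $f_\rho\in\overline\Hs$. So the setting of \cite{P16} is $\M(1/2,1)$. Throughout,
\[
\kappa=\frac1{2+s}\in\Big[\frac13,\frac12\Big),\qquad\text{so that}\quad s\kappa=1-2\kappa .
\]

\section{Consistency of regularization networks}\label{S3}

\subsection{A finite-sample bound}

Dependence enters the bound through a number $\tau>0$ such that
\begin{equation}\label{tau}
\E\Big\|\frac1N\sum_{i=1}^NV_i(f)-Lf\Big\|_\Hs^2\le\tau\qquad\text{whenever }\|f\|_\Hs\le1 .
\end{equation}
Expanding the square shows that any positive $\tau\ge2\Gamma/N$ is admissible. For $f_\rho=\sum_j\beta_j\rho_j$, define
\begin{equation}\label{delta}
\delta(\tau)=\max_{d\ge1}\ \min\big\{\zeta_d,\sqrt{d\tau}\big\},\qquad
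\A(t)^2=\sum_j\beta_j^2\min\{1,t/\zeta_j\}.
\end{equation}

\begin{proposition}[RN error bound]\label{Bound}
Let $f_\rho\in\overline\Hs$ and let (\ref{tau}) hold. For every $\gamma>0$, with $\lambda=\min\{\gamma,\tau/\gamma\}$,
\begin{equation}\label{main}
\E\|\hat g_N-f_\rho\|_x\le\A(\gamma)+\sqrt{1+\frac{3\delta(\tau)}\gamma}\,\left(\sqrt2\,\A(\lambda)+\sqrt{\frac\tau\gamma}\right).
\end{equation}
\end{proposition}

\subsection{The exact range of the regularization parameter}

With the convention $\kappa/0=\infty$, let
\begin{equation}\label{astar}
\alpha^*=\min\left\{\frac{1+\kappa}2,\ \max\Big\{\frac\kappa{1-2r},\ \frac{\kappa+2r}{1+2r}\Big\}\right\}.
\end{equation}
Our first main result identifies $\alpha^*$ as the critical exponent, with the endpoint included.

\begin{proposition}[Necessary and sufficient condition for RN consistency]\label{Exact}
Let $0\le r\le1/2$ and $0<s\le1$, and let $\gamma_N>0$ be a deterministic sequence. These three properties are equivalent:
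\begin{enumerate}
\item $\|\hat g_N-f_\rho\|_x\to0$ in probability for every model in $\M(r,s)$;
\item $\E\|\hat g_N-f_\rho\|_x\to0$ for every model in $\M(r,s)$;
\item $\gamma_N\to0$ and $\liminf_NN^{\alpha^*}\gamma_N>0$.
\end{enumerate}
Moreover, if $\gamma_N\to0$ and $\liminf_NN^{\alpha^*}\gamma_N=0$, there is an ergodic model in $\M(r,s)$, with $\K(x,x)\le1$ and $|y_i|\le1$, such that
\[
\limsup_N\|\hat g_N-f_\rho\|_x=\infty\quad\text{almost surely.}
\]
\end{proposition}

For $s=1$, formula (\ref{astar}) reads
\[
\alpha^*=\begin{cases}
(1+6r)/(3+6r),&0\le r\le1/6,\\
1/(3-6r),&1/6\le r\le1/4,\\
2/3,&1/4\le r\le1/2 .
\end{cases}
\]
The range $0<\alpha<1/2$ of \cite{P16} therefore extends to $0<\alpha\le2/3$ with no new assumption, and it extends no further. The original range remains valid for predictors outside $\Hs$ precisely when $r\ge1/6$. If $\Hs$ is dense in $\mathcal L_2^{\mu_x}$ and $\Gamma<\infty$, any $0<\alpha\le1/3$ recovers every square integrable predictor.

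\begin{remark}[Long memory]
Suppose that $|c_k(f)|\le c(1+k)^{-\vartheta}$ on the unit ball of $\Hs$, with $0<\vartheta<1$, so that $\Gamma$ may be infinite. Then (\ref{tau}) holds with $\tau$ of order $N^{-\vartheta}$. Since $N$ enters (\ref{main}) only through $\tau$, the sufficiency part of Proposition \ref{Exact} holds with $\vartheta\alpha^*$ in place of $\alpha^*$.
\end{remark}

\subsection{The open-loop scenario}

The example that enforces the limit $(1+\kappa)/2$ has errors that depend on the input process, as \cite{P16} allows. If the errors are white and independent of the input, much less regularization is needed.

\begin{proposition}[RN consistency in open loop]\label{Open}
Let $f_\rho\in\Hs$. Assume that
\begin{itemize}
\item either $\{x_i\}$ is ergodic or $\Gamma<\infty$;
\item for some $\sigma^2<\infty$ and all $N$, the matrix with entries $\E[e_ie_j\mid x_1,\dots,x_N]$, $1\le i,j\le N$, almost surely has no eigenvalue above $\sigma^2$.
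\end{itemize}
If $\gamma_N\to0$ and $\liminf_NN\gamma_N>0$, then $\|\hat g_N-f_\rho\|_x\to0$ in probability.
\end{proposition}

This extends the continuous-time linear result of \cite[Section 5.2]{P16} from $\alpha<1/2$ to $\alpha\le1$. When the sampled input locations are ergodic, it also dispenses with Gaussianity and with any decay rate of the input covariance.

\section{Minimax rates under summable covariances}\label{S4}

The second main result compares the RN with all other procedures. An \emph{estimator} $\tilde g_N$ is any measurable function of the $N$ data pairs and of the location $x$ at which a prediction is required. It may use the kernel, $r$ and $s$, and it need not belong to $\Hs$. Put
\[
\alpha^\circ=\frac{\kappa+2r}{1+4r}\in\Big[\kappa,\frac12\Big).
\]

\begin{proposition}[Minimax optimality of the RN]\label{Minimax}
Let $0\le r\le1/2$ and $0<s\le1$.
\begin{enumerate}
\item With $\gamma_N=N^{-\alpha^\circ}$, every model in $\M_1(r,s)$ satisfies, for all $N$,
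\[
\E\|\hat g_N-f_\rho\|_x\le9\,N^{-r\alpha^\circ}.
\]
\item Let $\K$ be the linear kernel on the unit ball of $\ell_2$. There are $c>0$ and $N_0$, depending only on $r$ and $s$, with the following property. For every $N\ge N_0$ and every estimator $\tilde g_N$, some model in $\M_1(r,s)$ with this kernel and with $e_i=0$ satisfies
\[
\E\|\tilde g_N-f_\rho\|_x\ge c\,N^{-r\alpha^\circ}.
\]
\end{enumerate}
\end{proposition}

For $r=1/2$ the minimax rate is $N^{-(1+\kappa)/6}$. In the setting of \cite{P16} it equals $N^{-2/9}$ and is attained with $\gamma_N=N^{-4/9}$. For independent bounded data the corresponding rate is $N^{-1/(2+2s)}$ \cite{CDV}. As $s\to0$ the latter exponent tends to $1/2$, while $(1+\kappa)/6$ stays below $1/4$.

\begin{remark}[Scalar inputs]
The examples behind Propositions \ref{Exact} and \ref{Minimax} use only countably many points of the unit ball of $\ell_2$. Label these points by distinct numbers in $[0,1]$ and transport the kernel. Each example then becomes a memoryless system $x_t=u_t$ with a bounded scalar input and a bounded kernel. Its RKHS is stable in the sense of \cite{P16}.
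\end{remark}

\section{Conclusions}

Under summable covariances we have characterized the regularization sequences that guarantee consistency, for predictors inside and outside the RKHS. We have also shown that a suitably tuned RN is minimax optimal up to a constant. The loss relative to independent data comes from directions that carry substantial energy under the stationary law but are poorly excited during the whole experiment.

The negative results concern classes of models, and a particular kernel and input may behave better. We have not treated rates for $r>1/2$, adaptation to unknown $r$ and $s$, or the exact range for martingale difference errors under feedback.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{Bound}}

Write $\delta=\delta(\tau)$ and
\[
D=L_N-L,\qquad G=(L_N+\gamma I)^{-1},\qquad \bar e=\frac1N\sum_{i=1}^Ne_i\K_{x_i},
\]
\[
\|h\|_N^2=\frac1N\sum_{i=1}^Nh(x_i)^2,\qquad
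\|h\|_*^2=\|h\|_N^2+\gamma\|h\|_\Hs^2=\langle h,G^{-1}h\rangle .
\]
The element inside the norm in (\ref{tau}) is $Df+\bar e$. Applying (\ref{tau}) to $f$ and $-f$ and using the parallelogram law, we get
\begin{equation}\label{two}
\E\|\bar e\|_\Hs^2\le\tau,\qquad \E\|Df\|_\Hs^2\le\tau\|f\|_\Hs^2\quad\text{for each fixed }f\in\Hs .
\end{equation}
We will also use
\begin{equation}\label{G}
\|Gh\|_*^2=\langle h,Gh\rangle\le\|h\|_\Hs^2/\gamma .
\end{equation}
Two lemmas precede the main argument. The first turns (\ref{two}) into a one-sided bound that holds in all directions at once.

\begin{lemma}\label{Iso}
There is a random variable $\Delta\ge0$, depending only on $x_1,\dots,x_N$, such that $\E\Delta\le3\delta$ and
\begin{equation}\label{iso}
\|h\|_x^2\le\|h\|_N^2+\Delta\|h\|_\Hs^2\qquad\text{for all }h\in\Hs .
\end{equation}
\end{lemma}
{\bf Proof:} Let $m$ be the number of eigenvalues larger than $\delta$, and let $P$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_m$. If $m\ge1$, then $\zeta_m>\delta\ge\min\{\zeta_m,\sqrt{m\tau}\}$. Hence $m\tau\le\delta^2$ in all cases. By (\ref{two}), the operator norm of $DP$ satisfies
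\[
\E\|DP\|^2\le\sum_{j\le m}\E\|D\varphi_j\|_\Hs^2\le m\tau\le\delta^2 .
\]
Since $\|h-Ph\|_N^2\ge0$, $P$ commutes with $L$, and $\|2h-Ph\|_\Hs\le2\|h\|_\Hs$, we have
\begin{align*}
\|h\|_N^2&\ge\langle L_NPh,\,2h-Ph\rangle
=\|Ph\|_x^2+\langle DPh,\,2h-Ph\rangle\\
&\ge\|Ph\|_x^2-2\|DP\|\,\|h\|_\Hs^2 .
\end{align*}
Also, $\|h\|_x^2\le\|Ph\|_x^2+\delta\|h\|_\Hs^2$. So $\Delta=\delta+2\|DP\|$ has the required properties.
\eop

\begin{lemma}\label{Res}
For fixed $f\in\Hs$, let $f^\gamma=\gamma(L+\gamma I)^{-1}f$. Then
\[
GDf^\gamma=f^\gamma-\gamma Gf,\qquad \E\|GDf^\gamma\|_*^2\le\lambda\|f\|_\Hs^2 .
\]
\end{lemma}
{\bf Proof:} The identity follows from $D=G^{-1}-(L+\gamma I)$. Since $\|f^\gamma\|_\Hs\le\|f\|_\Hs$, (\ref{two}) and (\ref{G}) bound the expectation by $(\tau/\gamma)\|f\|_\Hs^2$. The identity also gives
\[
\|GDf^\gamma\|_*^2=\langle f^\gamma,(L_N+\gamma I)f^\gamma\rangle-2\gamma\langle f^\gamma,f\rangle+\gamma^2\langle f,Gf\rangle .
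\]
The first term has mean $\gamma\langle f^\gamma,f\rangle\ge0$, and the last is at most $\gamma\|f\|_\Hs^2$. So the expectation is at most $\gamma\|f\|_\Hs^2$ as well.
\eop

Now split $f_\rho=f+w$, where $f=\sum_{\zeta_j>\lambda}\beta_j\rho_j$ is a finite sum and so belongs to $\Hs$. Then
\begin{equation}\label{split}
\lambda\|f\|_\Hs^2+\|w\|_x^2=\A(\lambda)^2 .
\end{equation}
Let $\bar w=N^{-1}\sum_iw(x_i)\K_{x_i}$. The normal equations of (\ref{RN}) give $\hat g_N=G(L_Nf+\bar w+\bar e)$. Using $GL_Nf=f-\gamma Gf$ and Lemma \ref{Res},
\[
\hat g_N-f_\rho=-(w+f^\gamma)+h,\qquad h=GDf^\gamma+G\bar w+G\bar e .
\]
The $j$-th coefficient of $w+f^\gamma$ is $\beta_j$ if $\zeta_j\le\lambda$, and $\beta_j\gamma/(\zeta_j+\gamma)$ otherwise. As $\lambda\le\gamma$, this gives $\|w+f^\gamma\|_x\le\A(\gamma)$.

Next,
\[
\|G\bar w\|_*^2=\langle G\bar w,\bar w\rangle\le\|G\bar w\|_N\|w\|_N\le\|G\bar w\|_*\|w\|_N ,
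\]
so $\E\|G\bar w\|_*^2\le\|w\|_x^2$. By Minkowski's inequality, Lemma \ref{Res}, (\ref{two}), (\ref{G}) and (\ref{split}),
\[
\big(\E\|h\|_*^2\big)^{1/2}\le\sqrt\lambda\|f\|_\Hs+\|w\|_x+\sqrt{\tau/\gamma}\le\sqrt2\,\A(\lambda)+\sqrt{\tau/\gamma}.
\]
Lemma \ref{Iso} gives $\|h\|_x\le\sqrt{1+\Delta/\gamma}\,\|h\|_*$. The Cauchy--Schwarz inequality now yields (\ref{main}).
\eop

\subsection*{Proof of Proposition \ref{Exact}}

Put $\lambda_N=\min\{\gamma_N,1/(N\gamma_N)\}\le1$ and
\[
Q_1=\frac{N^{-1-\kappa}}{\gamma_N^2},\qquad
Q_2=\frac{N^{-\kappa}\lambda_N^{2r}}{\gamma_N}
=\min\left\{\frac{N^{-\kappa}}{\gamma_N^{1-2r}},\ \frac{N^{-\kappa-2r}}{\gamma_N^{1+2r}}\right\}.
\]
The sequence $Q_1$ is bounded exactly when $\liminf N^{(1+\kappa)/2}\gamma_N>0$. The sequence $Q_2$ is always bounded if $r=1/2$. If $r<1/2$, it is bounded exactly when $\liminf N^a\gamma_N>0$, where $a$ is the maximum inside (\ref{astar}). Therefore
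\begin{equation}\label{Q}
\liminf_NN^{\alpha^*}\gamma_N>0\iff\sup_N\,(Q_1+Q_2)<\infty .
\end{equation}

\paragraph*{Sufficiency}
Dominated convergence and the inequality $\min\{1,z\}\le z^{2r}$ give
\begin{equation}\label{A}
\lim_{t\to0}\A(t)=0,\qquad \A(t)\le Rt^r .
\end{equation}
Since $s\kappa+2\kappa=1$,
\begin{equation}\label{geo}
\min\{\zeta_d,\sqrt{d\tau}\}\le(d\zeta_d^s\,\tau)^\kappa\le(\Lambda\tau)^\kappa .
\end{equation}
The sequence $\zeta_d^s$ is monotone and summable, so $d\zeta_d^s\to0$. For every $d_0$,
\[
\tau^{-\kappa}\delta(\tau)\le\max\Big\{\sqrt{d_0}\,\tau^{1/2-\kappa},\ \sup_{d>d_0}(d\zeta_d^s)^\kappa\Big\}.
\]
Hence $\delta(\tau)=o(\tau^\kappa)$ as $\tau\to0$.

Assume property 3 and apply (\ref{main}) with $\tau=2(\Gamma+1)/N$. Then $\A(\lambda)\le\A(\gamma_N)\to0$, and $\tau/\gamma_N\to0$ because $\alpha^*<1$. Since $\lambda\le2(\Gamma+1)\lambda_N$, (\ref{Q}) and (\ref{A}) give
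\[
\frac{\delta(\tau)}{\gamma_N}\Big(\A(\lambda)^2+\frac\tau{\gamma_N}\Big)\le o(1)\,(Q_2+Q_1)\longrightarrow0 .
\]
So property 3 implies property 2, which implies property 1 by Markov's inequality.

\paragraph*{Switching chains}
In all the examples below, $\mathcal X$ is the unit ball of $\ell_2$ and the kernel is linear. We identify $\Hs$ with $\ell_2$ and $\K_x$ with $x$.

A \emph{$q$-chain} on a finite set starts from a uniform $Z_1$. At each later time, independently of the past, it is redrawn uniformly with probability $q$ and is otherwise left unchanged. It is stationary.

\begin{lemma}\label{Switch}
Let $Z_t$ be a $q$-chain, and let $\omega_t$ be i.i.d.\ and independent of it. Let $X_t=F(Z_t,\omega_t)$ be bounded with values in $\ell_2$, and put $\bar F(z)=\E F(z,\omega_1)$. Then, for every fixed $h\in\ell_2$,
\[
\sum_{k\ge1}\big|\E\langle X_1-\E X_1,\,X_{1+k}-\E X_1\rangle\big|\le\frac1q\,\E\|\bar F(Z_1)-h\|^2 .
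\]
\end{lemma}
{\bf Proof:} Conditioning on the chain replaces $X_1$ and $X_{1+k}$ by $\bar F(Z_1)$ and $\bar F(Z_{1+k})$. With probability $(1-q)^k$ there is no redraw between these times and the two states coincide. Otherwise they are independent. The $k$-th term thus equals $(1-q)^k\E\|\bar F(Z_1)-\E X_1\|^2$. Sum over $k$ and use that the mean minimizes the mean square distance.
\eop

\paragraph*{Necessity: the model}
If $x_i$ is a fixed unit vector and $y_i=1$, the error is $\gamma_N/(1+\gamma_N)$. So property 1 forces $\gamma_N\to0$, and it remains to prove the last assertion of the proposition. By (\ref{Q}), there is a subsequence along which $Q_1\to\infty$ (case I), or one along which $Q_2\to\infty$ (case II).

The model has levels $j=1,2,\dots$. Level $j$ is designed for a sample size $N=N_j\ge2$ in that subsequence. We mostly omit the index $j$, and set
\[
p=2^{-j},\qquad d=\lceil N^{s\kappa}\rceil,\qquad \nu=p^{1/s}N^{-\kappa},
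\]
\[
(\varepsilon^2,\eta^2,v)=\begin{cases}(1/N,\ 0,\ 1)&\text{in case I},\\(\gamma_N,\ \lambda_N,\ p\lambda_N^r)&\text{in case II}.\end{cases}
\]
In both cases $\varepsilon^2=o(N^{-\kappa})$ along the subsequence; in case II this follows from $Q_2\to\infty$ and $\lambda_N\le1$. Taking $N_j$ large, we therefore have
\begin{equation}\label{par}
d\ge2,\qquad \eta^2\le\varepsilon^2\le\nu,\qquad d\nu\le d\nu^s\le2p\le1,\qquad \nu^2/d\le1/N,\qquad \varepsilon^2\eta^2\le1/N .
\end{equation}
Level $j$ has orthonormal vectors $a_1,\dots,a_d,b$, orthogonal to those of all other levels. It also has a $(p/N)$-chain with state $(M,S)\in\{1,\dots,d\}\times\{\pm1\}$. The chains of different levels are independent.

At each time $t$, independently of the chains and of other times, select level $j$ with probability $2^{-j}$, toss a fair coin, and draw independent uniform signs $\xi,\sigma_1,\sigma_2,\dots$. With $(M,S)$ the current state of the selected level, the coin chooses between
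\[
x_t=\sqrt\nu\sum_{i\ne M}\sigma_ia_i\quad\text{(a strong point)},\qquad
x_t=\xi\,(\varepsilon Sa_M+\eta b)\quad\text{(a weak point)}.
\]

In case I, let $y_t=\xi$. Because $S$ is a uniform sign and $\eta=0$, $y_t$ is independent of $x_t$. Thus $f_\rho=0$ and $e_t=\xi$.

In case II, let $y_t=f_\rho(x_t)$, where $f_\rho(x)=\sum_j(v_j/\eta_j)\langle x,b_j\rangle$ and $b_j$ is the vector $b$ of level $j$. At most one term is nonzero at each possible value of $x_t$, and $e_t=0$.

In both cases a weak point has output $\xi v$, and $\|x_t\|\le1$, $|y_t|\le1$. The process is stationary. It is ergodic, being a function of independent processes each of which is mixing.

\paragraph*{Necessity: membership in $\M(r,s)$}
Averaging over the signs shows that $L$ is diagonal in the chosen vectors. Its eigenvalue at $b$ is $p\eta^2/2\le\nu$, and its eigenvalue at $a_i$ is
\begin{equation}\label{eig}
\frac p2\Big(\nu\,\frac{d-1}d+\frac{\varepsilon^2}d\Big)\in\Big[\frac{p\nu}4,\ \nu\Big].
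\end{equation}
Level $j$ thus contributes at most $(d+1)\nu^s\le3p$ to $\Lambda$, so $\Lambda\le3$. In case I, $R=0$. In case II, level $j$ contributes $(pv^2/2)(p\eta^2/2)^{-2r}\le p^2$ to $R^2$, so $R\le1$.

Let $\|f\|_\Hs\le1$, with coordinates $f_1,\dots,f_d,f_b$ at level $j$. Clearly $c_0(f)\le4$. By orthogonality, $c_k(f)$ is the sum over the levels of the covariances of the projections of $V_t(f)$. Put $\chi=1$ in case I and $\chi=0$ in case II. Given $(M,S)$, the projection onto level $j$ has mean
\[
\frac p2\Big(\nu\sum_{i=1}^df_ia_i+\eta^2f_bb\Big)
+\frac p2\Big((\varepsilon^2-\nu)f_Ma_M+S\big[\varepsilon\eta(f_ba_M+f_Mb)+\chi\varepsilon a_M\big]\Big).
\]
The first part is constant. The square bracket has squared norm at most $1/N$ in both cases, and $\E f_M^2\le1/d$. Since $S$ is independent of $M$ and centred, the second part has mean square at most
\[
\frac{p^2}4\Big(\frac{\nu^2}d+\frac1N\Big)\le\frac{p^2}{2N}.
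\]
By Lemma \ref{Switch} with $q=p/N$, level $j$ contributes at most $p/2$ to $\sum_{k\ge1}|c_k(f)|$. Hence $\Gamma\le5$.

\paragraph*{Necessity: divergence}
Let $\pi$ be the fraction of weak points of level $j$ among the first $N=N_j$ observations. Then $N\pi$ is binomial with parameters $N$ and $p/2$. Let $\Omega_j$ be the event that $\pi\ge p/4$ and that the chain of level $j$ is not redrawn at times $2,\dots,N$. A redraw has probability at most $p$. By the law of large numbers, $\Omega_j$ therefore has probability at least $1-2p$ if $N_j$ is large.

On $\Omega_j$, the weak points of level $j$ and their outputs are $\pm(z,v)$, with the same $z=\varepsilon Sa_M+\eta b$. All other input locations in the sample are orthogonal to $a_M$ and $b$. Problem (\ref{RN}) decouples, and the projection of $\hat g_N$ onto the span of $a_M,b$ is $\pi vz/(\pi\|z\|^2+\gamma_N)$. Consequently
\[
|\langle\hat g_N,a_M\rangle|\ge\frac{pv\varepsilon}{4(2\varepsilon^2+\gamma_N)}\ge\frac{pv}{12}\min\Big\{\frac1\varepsilon,\frac\varepsilon{\gamma_N}\Big\}.
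\]
Each function $\langle\cdot,a_i\rangle$ is orthogonal in $\mathcal L_2^{\mu_x}$ to $f_\rho$ and to the other coordinate functions. So (\ref{eig}) gives, on $\Omega_j$,
\[
\|\hat g_N-f_\rho\|_x^2\ge\frac{p\nu}4\langle\hat g_N,a_M\rangle^2\ge\frac{p^{5+1/s}}{576}\times
\begin{cases}\min\{N^{1-\kappa},Q_1\}&\text{in case I},\\Q_2&\text{in case II}.\end{cases}
\]
Choose the increasing sequence $N_j$ so that the right side also exceeds $j$. By the Borel--Cantelli lemma, almost surely $\Omega_j$ occurs for all large $j$. The error then tends to infinity along $N_j$.
\eop

\subsection*{Proof of Proposition \ref{Open}}

Inequality (\ref{iso}) holds with variables $\Delta=\Delta_N$ that depend only on the input locations and tend to zero in probability. If $\Gamma<\infty$, this follows from Lemma \ref{Iso} and (\ref{geo}) with $s=1$. If $\{x_i\}$ is ergodic, take $\Delta=\|L_N-L\|$ and apply the ergodic theorem in the separable Hilbert space of Hilbert--Schmidt operators. The summands of $L_N$ have integrable norm $\K(x_i,x_i)$ in that space.

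By (\ref{G}) and (\ref{iso}),
\begin{equation}\label{ob}
\|\gamma Gf\|_x^2\le(\gamma+\Delta)\|f\|_\Hs^2\qquad\text{for all }f\in\Hs .
\end{equation}
We have $\hat g_N-f_\rho=-\gamma Gf_\rho+G\bar e$, and (\ref{ob}) shows that the first term vanishes in probability.

For the second, let $t_j=\langle\varphi_j,\gamma G\varphi_j\rangle\in[0,1]$. Taking $f=\varphi_j$ in (\ref{ob}) gives $\zeta_jt_j^2\le\gamma+\Delta$. Also $\|G\varphi_j\|_N^2\le t_j/\gamma$ by (\ref{G}). Since $\|G\bar e\|_x^2=\sum_j\zeta_j\langle G\varphi_j,\bar e\rangle^2$, the assumption on the errors yields
\[
\E\big[\|G\bar e\|_x^2\mid x_1,\dots,x_N\big]\le\frac{\sigma^2}N\sum_j\zeta_j\|G\varphi_j\|_N^2
\le\frac{\sigma^2}{N\gamma}\sum_j\min\Big\{\zeta_j,\sqrt{\zeta_j(\gamma+\Delta)}\Big\}.
\]
By dominated convergence the last sum tends to zero with $\gamma+\Delta$, hence in probability. The conditional Markov inequality completes the proof.
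\eop

\subsection*{Proof of Proposition \ref{Minimax}}

\paragraph*{Upper bound}
Take $\tau=2/N$ and $\gamma=N^{-\alpha^\circ}$, so that $1/N\le\gamma\le N^{-\kappa}$. By (\ref{geo}), $\delta(\tau)\le\sqrt2N^{-\kappa}$. By (\ref{A}) and $N\gamma\ge1$, both $\A(\lambda)$ and $\sqrt{\tau/\gamma}$ are at most $\sqrt2(N\gamma)^{-r}$. So (\ref{main}) gives
\[
\E\|\hat g_N-f_\rho\|_x\le\gamma^r+\sqrt{1+3\sqrt2}\,(2+\sqrt2)\left(\frac{N^{-\kappa-2r}}{\gamma^{1+2r}}\right)^{1/2}\le9\gamma^r ,
\]
where we used $N^{-\kappa-2r}=\gamma^{1+4r}$.

\paragraph*{Lower bound: the models}
In the family below, the sample shows $m$ rarely excited coordinates, all of which seem to affect the output. One of them has no effect, and is almost always excited under $\mu_x$. The data do not reveal which one. Set
\[
d=\lceil N^{s\kappa}\rceil,\quad \nu=4^{-1/s}N^{-\kappa},\quad m=\max\big\{4,\lceil d^{2r/(1+4r)}\rceil\big\},\quad
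\eta^2=\frac{\nu m^2}d,\quad v^2=\frac12\Big(\frac\nu m\Big)^{2r}.
\]
Since $2r/(1+4r)\le1/3$, we have $m^2\le d$ for $N\ge N_0$. Then
\begin{equation}\label{par2}
\eta^2\le\nu\le\tfrac14,\qquad 2m\le d,\qquad 2d\nu\le2d\nu^s\le1,\qquad N\nu^2/d\le\tfrac1{16}.
\end{equation}
Moreover, $\kappa+2rs\kappa/(1+4r)=\alpha^\circ$. Hence $v\ge c'N^{-r\alpha^\circ}$ with $c'>0$ depending only on $r$ and $s$.

Let $n=d+m-1$ and fix orthonormal vectors $a_1,\dots,a_n,b_1,\dots,b_m$. A parameter $\theta$ consists of
\begin{itemize}
\item a partition of $\{1,\dots,n\}$ into sets $A$ and $B$ of sizes $d$ and $m-1$;
\item an index $\ell_*\in\{1,\dots,m\}$;
\item signs $S_i$ for $i\in B$, and one further sign $S_*$.
\end{itemize}
It defines the linear function
\[
f_\theta(x)=\frac v{\sqrt\nu}\sum_{i\in B}S_i\langle x,a_i\rangle+\frac v\eta S_*\langle x,b_{\ell_*}\rangle .
\]
The input is driven by a $(1/N)$-chain whose states are the triples $Z=(M,T,U)$ of the following form. First, $M\in A$, and we write $W=B\cup\{M\}$. Second, $T$ is a bijection from $W$ to $\{1,\dots,m\}$ with $T(M)=\ell_*$. Third, $U\in\{\pm1\}^W$.

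At each time, given the current state, draw $J$ uniformly from $W$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. Let
\begin{equation}\label{x}
x_t=\sqrt\nu\sum_{i\notin W}\sigma_ia_i+\sigma_J\big(\sqrt\nu\,a_J+\eta\,U_Jb_{T(J)}\big),\qquad y_t=f_\theta(x_t).
\end{equation}
Then $\|x_t\|^2=d\nu+\eta^2\le1$, $f_\rho=f_\theta$ and $e_t=0$. If we define $\tilde S_i=S_i$ for $i\in B$ and $\tilde S_M=U_MS_*$, then
\begin{equation}\label{y}
y_t=v\,\sigma_J\tilde S_J .
\end{equation}

\paragraph*{Lower bound: membership in $\M_1(r,s)$}
Let $L_0$ be diagonal, with entries $\nu$ at $a_i$ for $i\in A$, $\nu/m$ at $a_i$ for $i\in B$, and $\eta^2/m$ at each $b_\ell$. From (\ref{x}),
\[
L_Z:=\E[x_t\otimes x_t\mid Z_t=Z]=L_0-\nu\Big(1-\frac1m\Big)a_M\otimes a_M
+\frac{\sqrt\nu\,\eta}m\sum_{i\in W}U_i\big(a_i\otimes b_{T(i)}+b_{T(i)}\otimes a_i\big).
\]
The last term has mean zero. So $L$ is diagonal, and it agrees with $L_0$ except that its entries on $A$ are smaller. It has $d+2m-1\le2d$ positive eigenvalues, all at most $\nu$. By (\ref{par2}), $\Lambda\le1$.

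The function $f_\theta$ has squared coefficient $v^2/m$ on each of $m-1$ eigenfunctions with eigenvalue $\nu/m$, and on one eigenfunction with eigenvalue $\eta^2/m=\nu m/d$. Therefore
\[
R^2\le v^2\Big(\frac m\nu\Big)^{2r}\Big(1+\frac{d^{2r}}{m^{1+4r}}\Big)\le1 .
\]

Let $\|f\|_\Hs\le1$. Then $c_0(f)\le\E f(x_t)^2\le\nu$. The last term of $L_Z$ has operator norm $\sqrt\nu\,\eta/m=\nu/\sqrt d$, and $\E\langle f,a_M\rangle^2\le1/d$. Hence $\E\|(L_Z-L_0)f\|^2\le4\nu^2/d$. Lemma \ref{Switch} and (\ref{par2}) give $\Gamma\le\nu+4N\nu^2/d\le1/2$.

\paragraph*{Lower bound: the Bayes risk}
Draw $\theta$ uniformly from its finite range and generate the data. Given $\theta$, draw an independent test location $x'$ from the corresponding $\mu_x$. It has the form (\ref{x}), with its own state $(M',T',U')$ and index $J'$. The $\mathcal L_2^{\mu_x}$ norm dominates the $\mathcal L_1^{\mu_x}$ norm, so
\begin{equation}\label{Bayes}
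\max_\theta\ \E_\theta\|\tilde g_N-f_\theta\|_x\ge\E|\tilde g_N(x')-f_\theta(x')| .
\end{equation}

Let $Z_1=(M,T,U)$ be the initial state and put $O=(W,T,U,\tilde S)$. The pairs $(\theta,Z_1)$ correspond bijectively to the pairs $(O,M)$ in which $W$ is any $m$-element subset of $\{1,\dots,n\}$, $T$ is any bijection from $W$ to $\{1,\dots,m\}$, $U,\tilde S\in\{\pm1\}^W$, and $M\in W$. The inverse map is
\[
B=W\setminus\{M\},\qquad \ell_*=T(M),\qquad S_i=\tilde S_i\ \ (i\in B),\qquad S_*=U_M\tilde S_M .
\]
The number of states is the same for every $\theta$, so $(\theta,Z_1)$ is uniform. It follows that, given $O$, the index $M$ is uniform on $W$.

Let $\Omega$ be the event that the chain is not redrawn at times $2,\dots,N$. It is independent of $(\theta,Z_1,x')$ and has probability $(1-1/N)^{N-1}\ge1/3$. On $\Omega$, by (\ref{x}) and (\ref{y}), the sample is a function of $O$ and of independent randomness. Given $O$, $x'$ and $\Omega$, the sample is therefore independent of $M$.

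Given $O$, call $x'$ \emph{ambiguous} if
\[
x'=\sqrt\nu\sum_{i\in(W^c\setminus\{i_0\})\cup\{i_1,i_2\}}\sigma'_ia_i\ \pm\ \eta\,b_\ell
\]
for some $i_0\notin W$, distinct $i_1,i_2\in W$, an index $\ell\notin\{T(i_1),T(i_2)\}$, and signs with $\sigma'_{i_1}\tilde S_{i_1}=-\sigma'_{i_2}\tilde S_{i_2}$.

Given $(O,M)$, the test location is ambiguous whenever $M'\ne M$, $J'\in B$, $T'(J')\ne T(J')$, and the sign condition holds for the pair $\{M,J'\}$. Indeed, for $J'\in B$ the index $T'(J')$ is uniform over the $m-1$ values different from $\ell_*=T(M)$. So $x'$ is ambiguous with probability at least
\[
\Big(1-\frac1d\Big)\Big(1-\frac1m\Big)\Big(1-\frac1{m-1}\Big)\frac12\ge\frac3{16}.
\]

Now fix $O$ and an ambiguous $x'$, and compute the likelihood of each value of $M$.
\begin{itemize}
\item If $M\notin\{i_1,i_2\}$, then $x'$ has two nonzero coordinates in $B$, which is impossible under (\ref{x}).
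\item If $M=i_1$, producing $x'$ requires $M'=i_0$, $J'=i_2$, $T'(i_2)=\ell$ and $d+1$ prescribed signs. This has probability $2^{-d-1}/(dm(m-1))$. In this case $f_\theta(x')=v\sigma'_{i_2}\tilde S_{i_2}$.
\item If $M=i_2$, the probability is the same by symmetry, and $f_\theta(x')=v\sigma'_{i_1}\tilde S_{i_1}$.
\end{itemize}
Thus, given $O$, an ambiguous $x'$, the event $\Omega$ and the sample, the value $f_\theta(x')$ equals $v$ or $-v$ with equal probability. Every prediction then has conditional mean absolute error at least $v$. The right side of (\ref{Bayes}) is therefore at least
\[
\frac13\cdot\frac3{16}\,v\ge\frac{c'}{16}N^{-r\alpha^\circ}.
\]
\eop

\end{document}
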